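# Fast Federated Learning under Arbitrary Device Unavailability without a Gradient Table

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devices in federated learning (FL) hold different data and may drop out at any time. The MIFA algorithm of Gu, Huang, Zhang and Huang avoids waiting for them by storing one gradient for each of the $N$ devices. We ask whether this table is needed, and show that the answer depends on whether the server has private randomness. We propose Lottery-based Impatient Federated Averaging (LIFA), which stores logarithmically many model-sized vectors, keeps no state on the devices, and asks each active device for a single stochastic gradient. It allows unbounded data heterogeneity and availability chosen by an adversary who sees every message. With exact gradients, its accuracy on smooth non-convex problems is optimal up to logarithmic factors on every availability pattern that begins with a full round, even against algorithms with unlimited memory that know the pattern in advance. With noise, it keeps the linear speedup in $N$. In contrast, a deterministic server that linearly combines $m$ stored vectors is slower by a factor of $N/m$ in the worst case, which is tight up to logarithms. Private coins thus reduce the memory required of such servers exponentially.

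## 1 Introduction

In federated learning, a server trains a model with the help of many devices that keep their data locally [2]. The server does not control when a device is available. If it averages whatever responses arrive, it optimizes the wrong objective. If it waits for everyone, it runs at the speed of the least available device.

Gu et al. [1] formulated this problem with no distributional assumption on availability. Their algorithm, MIFA, does not wait, and substitutes the latest stored update for each missing response. This costs $N$ vectors of the size of the model, held either on the server or on the devices. Later work has treated this cost as the main drawback of the method [4, 7, 8, 9]. The lighter algorithms of [7, 8] need both random participation and bounded heterogeneity.

There is a simple reason to expect that the table is needed. When local gradients can be arbitrarily large, a sum over some of the devices says nothing about the global gradient. Only differences between two gradients of the *same* device are controlled by smoothness. A device that returns one gradient per round needs two rounds to supply a difference, and it may leave in between. If its first gradient has already been merged into a running sum, the whole sum is ruined.

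We prove that this obstacle is real for deterministic linear servers, and that a private lottery removes it. Below, $\bar\tau_T$ is the average number of inactive rounds, $\Delta$ bounds the initial optimality gap, and $\epsilon$ is the target accuracy. Our contributions are as follows.

- We propose LIFA. With logarithmically many stored vectors and one warm-up phase, it finds an $\epsilon$-stationary point in
$$\mathcal O\Big((1+\bar\tau_T)\,\frac{L\Delta}{\epsilon^2}\Big(\log^2\frac{8L\Delta}{\epsilon^2}+\frac\sigma\epsilon+\frac{\sigma^2}{N\epsilon^2}\Big)\Big)$$
rounds. It assumes only smoothness and bounded variance (Theorem 6.1).
- For exact gradients, we prove a lower bound that matches the accuracy of LIFA up to logarithms on each individual pattern. It holds for all algorithms, whatever their memory (Proposition 6.1).
- For strongly convex objectives, we recover the leading term of MIFA up to a logarithm with $\mathcal O(\log N)$ vectors. The second-order term depends on the average number of inactive rounds instead of the maximum (Theorem 5.1).
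- We show that the round complexity of deterministic linear servers with $m$ vectors is $\widetilde\Theta\big(\frac{L\Delta}{\epsilon^2}(1+\bar\tau_T N/m)\big)$ once $m$ is at least logarithmic. To match LIFA they need essentially the whole table (Theorem 7.1).

## 2 Related work

**Federated learning.** MIFA [1], FedLaAvg [3] and FedVARP [4] store one update per device. SCAFFOLD [5] and its variant for periodic participation [6] store one control variate per device. ClusterFedVARP [4] and FedSteer [9] shrink the table by exploiting similarity between devices. FedAU [7], FedAWE and FedSWE [8] reweight the responses instead, and are analyzed under independent random participation and bounded gradient dissimilarity. We take from [8] the idea of weighting a response by the time elapsed since the previous one.

**Asynchronous distributed optimization.** Malenia SGD [10, 11] and Ringleader ASGD [12] allow arbitrary heterogeneity and arbitrary speeds, and keep one vector per worker. Their noise-free term scales with the slowest worker. This is optimal when only the average objective is assumed smooth [10, 11], whereas we assume, as in [1], that each local objective is smooth. Zhang and Jaillet [13] obtain rates governed by average update periods for convex problems with fixed periodic schedules, using one variable per block.

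**Variance reduction and lower bounds.** SVRG [14] avoids a table by evaluating two gradients of the same component together. Our non-convex outer loop combines the normalized steps of SPIDER [15] with nested, tree-structured gradient differences [16, 17]. Our hard function and the random rotation argument are adapted from Carmon et al. [18], and dividing a chain among devices follows [20, 11]. Memory lower bounds in convex optimization such as [21] concern the dimension rather than the number of devices. The effect of exposing an algorithm's internal state to an adversary has been studied for data streams [22].

**Comparison with the closest work.** To our knowledge, no earlier method combines $o(N)$ stored vectors, unbounded heterogeneity, arbitrary availability and a rate governed by average inactivity. The main new ingredients are the estimator of Lemma 4.1 and the adversary of Theorem 7.1.

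## 3 Problem Setup

For $N\ge2$ we consider
$$\min_{w\in\mathbb R^d} f(w):=\frac1N\sum_{i=1}^N f_i(w),$$
starting from $w_0=0$. In round $t=1,2,\dots$, the server assigns a query point to each device. An adversary then chooses the set $\mathcal A(t)$ of active devices. Each active device returns one stochastic gradient $\tilde\nabla f_i$ at its point.

The adversary knows the functions, the algorithm, the current and past query points, and all earlier responses. It does not see the server's coins. We assume that every device is active infinitely often, which restricts no finite horizon.

**Assumption 1.** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2.** Every response is drawn with fresh independent randomness, is unbiased, and has variance at most $\sigma^2$.

If a device averages $K$ samples per round, replace $\sigma^2$ by $\sigma^2/K$. We write $c$ and $C$ for positive universal constants whose values may change.

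Following [1], let $\tau(t,i)=t-\max\{t'\le t: i\in\mathcal A(t')\}$, with the convention $\mathcal A(0)=[N]$, and let
$$\bar\tau_T=\frac1{NT}\sum_{t=1}^T\sum_{i=1}^N\tau(t,i),\qquad \tau_{\max,T}=\max_{t\le T,\ i\in[N]}\tau(t,i).$$
Let $\pi(t,i)=t-1-\tau(t-1,i)$ be the last round before $t$ in which device $i$ was active.

**Definition 3.1 (Clock).** Set $\theta_0=0$ and $\theta_t=1+\frac1N\sum_{i}\theta_{\pi(t,i)}$.

The server knows $\theta_t$ before round $t$. Under full participation, $\theta_t=t$. In general, the clock slows down so that the *ages* $\theta_t-\theta_{\pi(t,i)}$ have mean exactly one.

**Lemma 3.1.** Every availability pattern has the following properties.

(a) $0\le\theta_{t+1}-\theta_t\le1$.

(b) If $\theta_t-\theta_{t'}\ge\lambda>0$, then at most $N/\lambda$ devices are inactive in all rounds strictly between $t'$ and $t$.

(c) $\theta_T\ge T/(4(1+\bar\tau_T))$.

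## 4 Lottery-based Impatient Federated Averaging (LIFA)

The core of LIFA is a procedure that estimates $\nabla f(x)-\nabla f(y)$. Each device is queried alternately at $y$ and at $x$, so its responses form *pairs*. A private lottery decides which pairs enter which running sum.

> **Algorithm 1.** $\mathrm{Diff}(x,y,s)$, a call of length $s\ge1$ that starts after round $t_0$.
>
> 1. Set $\rho=\min\{1,s/(2N)\}$, $M=\lceil2\log_2N\rceil$ and $Z_1=\dots=Z_M=0$. Give each device the credit $v_i=0$. A device is *finished*, and is ignored from then on, once $v_i=s$.
> 2. In each round $t>t_0$, let $\vartheta_t=\min\{\theta_t-\theta_{t_0},s\}$. Handle each active unfinished device $i$ as follows.
>    - If it has no open pair, query it at $y$ and *open* a pair with weight $a=\vartheta_t-v_i$. Draw private independent coins $\xi_1,\dots,\xi_M\sim\mathrm{Ber}(\rho)$ for this pair. Set $Z_l\leftarrow Z_l-\xi_l\,a\,\tilde\nabla f_i(y)$ for all $l$.
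>    - Otherwise, query it at $x$ and *close* its pair. With the weight and coins of that pair, set $Z_l\leftarrow Z_l+\xi_l\,a\,\tilde\nabla f_i(x)$ for all $l$, and set $v_i\leftarrow v_i+a$.
> 3. Stop after the first round that leaves at most $N/s$ devices unfinished.
> 4. Call $l$ *clean* if every pair that is still open has $\xi_l=0$. Return $Z_l/(\rho Ns)$ for the first clean $l$, or return $0$ if there is none.

The choice of $\rho$ balances two effects. At most $N/s$ pairs are left open, so a sample of rate $s/(2N)$ avoids all of them with probability at least $1/2$. The call produces in effect $Ns$ pairs, so the same sample contains about $s^2$ of them. Its relative error is then about $1/s$, which is the error already caused by ignoring the unfinished devices.

The first gradient comes from a *warm-up of length* $s\geq 1$. Starting in round 1, the server queries all devices at $w_0$. It gives the response of device $i$ in round $t$ the weight $\vartheta_t-\vartheta_{\pi(t,i)}$, where $\vartheta_t=\min\{\theta_t,s\}$. Once the weights of every device add up to $s$, it sets $G_0$ to the weighted sum divided by $Ns$. It then restarts the clock, treating the last round of the warm-up as round 0.

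**Lemma 4.1.** Let Assumptions 1 and 2 hold.

(a) A call $\mathrm{Diff}(x,y,s)$ uses at most $14s$ units of the clock. It returns $\nabla f(x)-\nabla f(y)+\Xi+E$, where, conditionally on everything before the call,
$$\mathbb E\,\Xi=0,\qquad \mathbb E\|\Xi\|^2\le\frac{8\sigma^2}{Ns},\qquad \mathbb E\|E\|^2\le C\,\frac{L^2\|x-y\|^2+\sigma^2}{s^2}.$$

(b) A warm-up of length $s$ gives $\mathbb E\|G_0-\nabla f(w_0)\|^2\le2\sigma^2/(Ns)$.

(c) Suppose that the lengths of the warm-up and of the subsequent calls add up to at most $S$. Then all of them have ended by any round $T$ such that
$$T\ge\max\{256(1+\bar\tau_T)S,\ 4\tau_{\max,T}\}.\tag{1}$$
If $\mathcal A(1)=[N]$ and the warm-up has length 1, they have ended as soon as $\theta_T\ge14S$.

> **Algorithm 2.** LIFA with $R$ steps. Compute $G_0$ by a warm-up, and then run one of the following for $r=0,\dots,R-1$.
>
> - *Strongly convex version.* If $r\ge1$, set $G_r=G_0+\mathrm{Diff}(w_r,w_0,s)$. Set $w_{r+1}=w_r-G_r/(6L)$. At the end, return the average $\hat w$ of $w_0,\dots,w_{R-1}$ with weights proportional to $(1-\frac{\mu}{12L})^{-r}$.
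> - *Non-convex version.* If $r\ge1$, let $2^j$ be the largest power of two dividing $r$, and set $G_r=G_{r-2^j}+\mathrm{Diff}(w_r,w_{r-2^j},s_j)$. Set $w_{r+1}=w_r-\frac{\epsilon}{2L}G_r/\|G_r\|$, where $0/0=0$. At the end, return $\hat w=w_r$ for an index $r<R$ drawn uniformly in advance.

The lengths are specified in Appendices B and C. They do not depend on the availability pattern.

**Discussion on implementation.** A call stores $M$ vectors, together with three scalars and $M$ bits per device. The non-convex version also keeps $(w_{r'},G_{r'})$ for the indices $r'$ obtained by zeroing low-order bits of $r$, and there are $\mathcal O(\log R)$ of these. The total is $\mathcal O(d\log(NR)+N)$ numbers, compared with $Nd$ for MIFA. We count real numbers and do not model rounding.

## 5 Convergence Analysis for strongly convex objective functions

**Theorem 5.1.** Let Assumptions 1 and 2 hold, and let $f$ be $\mu$-strongly convex with minimizer $w_*$. Let $\kappa=L/\mu$, $\|w_0-w_*\|\le D$ and $0<\epsilon\le\mu D^2$. Then LIFA stores $\mathcal O(\log N)$ vectors, satisfies $\mathbb Ef(\hat w)-f(w_*)\le\epsilon$, and stops by any round $T$ that satisfies (1) with
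$$S=C\Big(\frac{\sigma^2}{\mu N\epsilon}+\frac{\kappa(LD+\sigma)}{\sqrt{\mu\epsilon}}\Big)\log\frac{12LD^2}{\epsilon}.$$

**Remark 5.1.** In terms of $T$, this corresponds to the error
$$\widetilde{\mathcal O}\Big(\frac{(1+\bar\tau_T)\sigma^2}{\mu NT}+\frac{(1+\bar\tau_T)^2\kappa^2(\sigma^2+L^2D^2)}{\mu T^2}\Big).$$
The first term is that of [1, Theorem 5.1]. The second term there contains $\tau_{\max,T}^2$ and a heterogeneity constant, and Gu et al. ask whether $\tau_{\max,T}$ can be removed. For LIFA it enters only through the condition $T\ge4\tau_{\max,T}$, which permits absences of linear length. Our coefficient of $D^2$ has one more factor of $\kappa$ than theirs, and we do not claim that it is optimal.

## 6 Convergence result for non-convex objective functions

Let $f(w_0)-\inf f\le\Delta$ and $0<\epsilon^2\le L\Delta$. Put $R=\lceil8L\Delta/\epsilon^2\rceil$ and $\ell=\lceil\log_2R\rceil$.

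**Theorem 6.1.** Under Assumptions 1 and 2, LIFA stores $\mathcal O(\ell+\log N)$ vectors, satisfies $\mathbb E\|\nabla f(\hat w)\|\le\epsilon$, and stops by any round $T$ that satisfies (1) with
$$S=C\,\frac{L\Delta}{\epsilon^2}\Big(\ell^2+\frac\sigma\epsilon+\frac{\sigma^2}{N\epsilon^2}\Big).$$
If $\mathcal A(1)=[N]$ and $\sigma^2\le N\epsilon^2/128$, it stops as soon as $\theta_T\ge14S$. In that case $T\ge56(1+\bar\tau_T)S$ suffices, with no condition on $\tau_{\max,T}$.

The corresponding result for MIFA [1, Theorem 6.1] bounds the second moment of the gradient norm, while ours bounds the first. That result also needs Lipschitz Hessians, bounded noise, bounded gradient dissimilarity, and a horizon of order $N\tau_{\max,T}^2$. The leading term $(1+\bar\tau_T)L\Delta\sigma^2/(N\epsilon^4)$ is optimal in the worst case over patterns, by [1, Proposition 6.1] and [19].

For exact gradients, optimality holds on each pattern separately.

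**Proposition 6.1.** Fix an availability pattern, a horizon $T\ge1$ and a randomized algorithm. The algorithm may know the pattern and have unlimited memory. In sufficiently high dimension, there are $L$-smooth $f_1,\dots,f_N$ with $f(0)-\inf f\le\Delta$ for which its output after $T$ rounds of exact gradients satisfies
$$\mathbb E\|\nabla f(\hat w)\|\ge c\sqrt{\frac{L\Delta}{\theta_T\log N}}.$$

Suppose that $\sigma=0$ and, as in [1], that $\mathcal A(1)=[N]$. If any algorithm can guarantee accuracy $\epsilon/(C\ell\sqrt{\log N})$ by round $T$ of a given pattern, then LIFA has reached accuracy $\epsilon$ by round $T$ of that pattern.

**Remark 6.1 (Two points per round).** Suppose that a device can evaluate gradients at both $x$ and $y$ in one round. Then every pair closes at once, and we may take $\rho=M=1$. The terms $E_2$ and $E_3$ in Appendix A.2 vanish. Hence the lottery is not needed, and the term $\sigma/\epsilon$ disappears from Theorem 6.1.

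### 6.1 Case Study: i.i.d. Bernoulli participation

Let all devices be active in round 1, and let device $i$ be active independently with an unknown probability $p_i$ afterwards. Then $\mathbb E[1+\tau(t,i)]\le1/p_i$. For $\sigma=0$, Theorem 6.1 and Markov's inequality show that, with probability at least $0.9$, LIFA stops within
$$\mathcal O\Big(\frac1N\sum_{i=1}^N\frac1{p_i}\cdot\frac{L\Delta\,\ell^2}{\epsilon^2}\Big)$$
rounds. A method that waits for every device spends at least $1/\min_ip_i$ rounds per step in expectation. Replacing the largest $1/p_i$ by the average is the advantage that [1] identifies for MIFA, and LIFA obtains it without the table.

## 7 Memory lower bound for deterministic servers

**Definition 7.1.** A *linear server with $m$ registers* holds a subspace $V_t\subseteq\mathbb R^d$ of dimension at most $m$ before round $t$, with $V_1=\{0\}$. Its queries in round $t$ lie in $V_t$. The space $V_{t+1}$ lies in the span of $V_t$ and the responses of round $t$, and the output after $T$ rounds lies in $V_{T+1}$. All choices may depend arbitrarily on the entire history.

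Thus scalar memory and computation are free. MIFA with one local step is a deterministic linear server with $N+1$ registers. LIFA is a randomized linear server with $\mathcal O(\ell+\log N)$ registers.

**Theorem 7.1.** Let $\sigma=0$, $1\le m\le N$ and $\epsilon^2\le cL\Delta$.

(a) Fix $\tau\ge0$ and a deterministic linear server with $m$ registers. There are $L$-smooth functions with $f(0)-\inf f\le\Delta$, and a fixed pattern with $\mathcal A(1)=[N]$ and $\bar\tau_t\le\tau$ for all $t$, on which $\|\nabla f(\hat w)\|>\epsilon$ unless
$$T\ge c\,\frac{L\Delta}{\epsilon^2}\Big(1+\frac{\tau N}{m}\Big).$$
At most $m+1$ devices are inactive in any round of this pattern.

(b) There is a deterministic linear server with $m+\mathcal O(\ell)$ registers that, on every pattern with $\mathcal A(1)=[N]$, finds $\hat w$ with $\|\nabla f(\hat w)\|\le\epsilon$ by any round $T$ such that
$$T\ge C\,\frac{L\Delta}{\epsilon^2}\Big(1+\ell^2\,\frac{\bar\tau_TN}{m}\Big).$$

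Taking $\tau=1$ shows that a deterministic linear server needs $\Omega(N/\ell^2)$ registers to match the guarantee of LIFA. The proof of (a) also applies to randomized linear servers against an adaptive adversary who can read the registers. So the coins must be private.

## 8 Conclusions and Discussions

Under arbitrary device unavailability, a deterministic linear server that receives one gradient per response needs the table of MIFA in order to run at the pace of the average device. A server with private coins needs only logarithmically many vectors. With exact gradients and a full first round, its non-convex accuracy is near-optimal on every pattern.

Three questions remain open here. Theorem 7.1 does not cover deterministic servers that act on individual coordinates, for example by sketching. We have not shown that the term $\sigma/\epsilon$, which matters when $\ell^2<\sigma/\epsilon<N$, is necessary with small memory. Finally, our strongly convex rate is not accelerated.

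## A Proofs in Sections 3 and 4

### A.1 Proof of Lemma 3.1

(a) We have $\theta_1=1$, and for $t\ge1$,
$$\theta_{t+1}-\theta_t=\frac1N\sum_{i\in\mathcal A(t)}\big(\theta_t-\theta_{\pi(t,i)}\big).$$
By induction all ages are nonnegative. Their mean over all devices is one, so the increment lies in $[0,1]$.

(b) Such a device has $\pi(t,i)\le t'$, so its age is at least $\lambda$. Apply Markov's inequality to the ages.

(c) Let $A=2(1+\bar\tau_T)$, and call a round $t\le T$ *good* if $\frac1N\sum_i(t-\pi(t,i))\le A$. The average of the left side over $t\le T$ is at most $A/2$, so at least $T/2$ rounds are good. Let $n_t$ count the good rounds up to $t$.

We show that $\theta_t\ge n_t/A$ by induction. If $t$ is not good, this follows from $\theta_t\ge\theta_{t-1}$. If $t$ is good, then
$$\theta_t\ge1+\frac1{NA}\sum_in_{\pi(t,i)}\ge1+\frac{n_t}A-\frac1{NA}\sum_i\big(t-\pi(t,i)\big)\ge\frac{n_t}A .$$
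Hence $\theta_T\ge T/(2A)$. ∎

### A.2 Proof of Lemma 4.1

**Bounding the weights.** A *gap* of device $i$ is a difference $\vartheta_{t''}-\vartheta_{t'}$, where $t''$ is one of its response rounds in the call. Here $t'$ is its previous response round in the call, or $t_0$ if there is none, and $\vartheta_{t_0}=0$. For $t'<t\le t''$ we have $\pi(t,i)\le t'$, and so $\vartheta_t-\vartheta_{t'}\le\theta_t-\theta_{\pi(t,i)}$. Therefore
$$(\vartheta_{t''}-\vartheta_{t'})^2\le2\sum_{t'<t\le t''}(\vartheta_t-\vartheta_{t-1})(\vartheta_t-\vartheta_{t'})\le2\sum_{t'<t\le t''}(\vartheta_t-\vartheta_{t-1})\big(\theta_t-\theta_{\pi(t,i)}\big).$$
In each round the ages add up to $N$, and $\vartheta$ increases by at most $s$ in total. So the squares of all gaps of all devices add up to at most $2Ns$.

The weight $a_e$ of a pair $e$ is the sum of at most two gaps, and different pairs use different gaps. Hence, on every sample path,
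$$\sum_ea_e^2\le4Ns.\tag{2}$$

**Duration of a call.** Let $t_1$ be the first round with $\theta_{t_1}\ge\theta_{t_0}+s$. For $b=1,2,3$, let $t_{b+1}$ be the first round with $\theta_{t_{b+1}}\ge\theta_{t_b}+3s$. By Lemma 3.1(b), all but at most $N/s$ devices are active in each of the three intervals $(t_b,t_{b+1})$.

Unless it is already finished, such a device opens and closes a pair after $t_1$. That pair is opened when $\vartheta=s$, so it raises the credit to $s$. The call therefore ends by round $t_4$. By Lemma 3.1(a), $\theta_{t_4}-\theta_{t_0}\le10s+4\le14s$.

**The estimate without the lottery.** Condition on everything before the call. Put $\delta_i=\nabla f_i(x)-\nabla f_i(y)$ and $\Gamma_0=L\|x-y\|$, so that $\|\delta_i\|\le\Gamma_0$. For a pair $e$ of device $i$, let $n_e^-$ be the noise in its opening response. If the pair is closed, let $n_e^+$ be the noise in its closing response, and put $Y_e=\delta_i+n_e^+-n_e^-$. Then
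$$\bar Y:=\frac1{Ns}\sum_{e\text{ closed}}a_eY_e=\nabla f(x)-\nabla f(y)+\Xi+E_1+E_2,$$
where, with all quantities taken at the end of the call,
$$\Xi=\frac1{Ns}\Big(\sum_{e\text{ closed}}a_en_e^+-\sum_{\text{all }e}a_en_e^-\Big),\qquad E_1=\frac1N\sum_i\Big(\frac{v_i}s-1\Big)\delta_i,\qquad E_2=\frac1{Ns}\sum_{e\text{ open}}a_en_e^-.$$

Every noise vector in $\Xi$ has a coefficient that is fixed before the vector is drawn. So $\Xi$ is a sum of martingale differences, and (2) gives $\mathbb E\,\Xi=0$ and $\mathbb E\|\Xi\|^2\le8\sigma^2/(Ns)$. For the same reason,
$$\mathbb E\sum_{\text{all }e}a_e^2\|n_e^-\|^2\le4Ns\sigma^2,\qquad \mathbb E\sum_{e\text{ closed}}a_e^2\|n_e^+\|^2\le4Ns\sigma^2.\tag{3}$$

We have $0\le v_i\le s$, and $v_i=s$ for all but at most $N/s$ devices. Thus $\|E_1\|\le\Gamma_0/s$.

The set of open pairs may depend on the noise, but it has at most $N/s$ elements. The Cauchy–Schwarz inequality and (3) give
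$$\mathbb E\|E_2\|^2\le\frac{N/s}{N^2s^2}\cdot4Ns\sigma^2=\frac{4\sigma^2}{s^2}.$$
In particular, $\mathbb E\|\bar Y\|^2\le C(\Gamma_0^2+\sigma^2)$.

**The lottery.** Let $E_3$ be the returned vector minus $\bar Y$. The queries, weights and stopping rule of a call do not use its coins. Hence the transcript of the call, consisting of all active sets and responses, is independent of these coins. Condition on the transcript.

If $s>N$, no pair is open and every index is clean. If $s\le N$, each index fails to be clean with probability at most $\rho N/s=1/2$, independently of the others. No index is clean with probability at most $2^{-M}\le N^{-2}\le s^{-2}$, and in that case $E_3=-\bar Y$.

Now condition also on the coins of the open pairs, and suppose that $l$ is the first clean index. The returned vector is
$$\frac1{\rho Ns}\sum_{e\text{ closed}}\xi_{e,l}\,a_eY_e,$$
and the coins in this sum are still independent $\mathrm{Ber}(\rho)$ variables. Its mean is $\bar Y$, and its variance is $\frac{1-\rho}{\rho N^2s^2}\sum_{e\text{ closed}}a_e^2\|Y_e\|^2$.

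We have $(1-\rho)/\rho\le2N/s$. By (2) and (3), $\mathbb E\sum_{e\text{ closed}} a_e^2\|Y_e\|^2\le12Ns(\Gamma_0^2+2\sigma^2)$. Combining the two cases,
$$\mathbb E\|E_3\|^2\le\frac{\mathbb E\|\bar Y\|^2+24(\Gamma_0^2+2\sigma^2)}{s^2}.$$
Part (a) follows with $E=E_1+E_2+E_3$.

**Part (b).** In the warm-up, the weights are the gaps, and those of each device add up to exactly $s$. So $G_0-\nabla f(w_0)$ is a sum of martingale differences with second moment at most $2Ns\sigma^2/(Ns)^2$.

**Part (c).** Let $T_1=\lfloor T/4\rfloor\ge T/8$. Then $1+\bar\tau_{T_1}\le8(1+\bar\tau_T)$, so Lemma 3.1(c) and (1) give $\theta_{T_1}\ge S$. Every device is active in some round of $[T_1,T_1+\tau_{\max,T}]$. Hence the warm-up ends by round $T/2$.

At least $T/2$ rounds remain, and their average inactivity is at most $2\bar\tau_T$. By round $T$, the restarted clock therefore reaches $T/(16(1+\bar\tau_T))>14S$. By part (a), all calls have ended.

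If $\mathcal A(1)=[N]$ and the warm-up has length 1, it ends in round 1, and the restarted clock equals $\theta_t-1$. The last call then ends at a round $t$ with $\theta_t\le1+14(S-1)<14S$. ∎

## B Proof of convergence for smooth and strongly convex objective functions

For a large constant $C_0$, take
$$s=C_0\Big(\frac{LD+\sigma}{\sqrt{\mu\epsilon}}+\frac{\sigma^2}{LN\epsilon}\Big),\qquad R=\Big\lceil12\kappa\ln\frac{12LD^2}\epsilon\Big\rceil,$$
and use a warm-up of length $\kappa s$. Since $\epsilon\le\mu D^2$, we have $s\ge C_0\kappa$. The lengths add up to $\mathcal O(Rs)$, so the bound on $T$ follows from Lemma 4.1(c).

Let $\eta=1/(6L)$, $d_r=\mathbb E\|w_r-w_*\|^2$ and $\Delta_r=\mathbb Ef(w_r)-f(w_*)$. By Lemma 4.1, $G_r=\nabla f(w_r)+\Xi_r+E_r'$. Here $\Xi_0=0$, each $\Xi_r$ has mean zero given $w_r$, and $E'_r$ includes the error of the warm-up. Moreover,
$$\mathbb E\|\Xi_r\|^2\le\frac{8\sigma^2}{Ns},\qquad\mathbb E\|E_r'\|^2\le C\Big(\frac{L^2(d_r+D^2)+\sigma^2}{s^2}+\frac{\sigma^2}{N\kappa s}\Big).$$

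Expand $\|w_r-\eta G_r-w_*\|^2$ and use the three inequalities
$$\langle\nabla f(w_r),w_r-w_*\rangle\ge f(w_r)-f(w_*)+\tfrac\mu2\|w_r-w_*\|^2,$$
$$2|\langle E_r',w_r-w_*\rangle|\le\tfrac\mu4\|w_r-w_*\|^2+\tfrac4\mu\|E_r'\|^2,$$
$$\|G_r\|^2\le6L\big(f(w_r)-f(w_*)\big)+3\|\Xi_r\|^2+3\|E_r'\|^2.$$
This gives
$$d_{r+1}\le\big(1-\tfrac34\mu\eta\big)d_r-\eta\Delta_r+3\eta^2\,\mathbb E\|\Xi_r\|^2+\frac{5\eta}\mu\,\mathbb E\|E_r'\|^2.$$

Since $s\ge C_0\kappa$, the part of the last term that involves $d_r$ is at most $\mu\eta d_r/4$. The remaining error terms are at most
$$C\eta\Big(\frac{\sigma^2}{LNs}+\frac{L^2D^2+\sigma^2}{\mu s^2}\Big)\le\frac{\eta\epsilon}2.$$
With $\zeta=1-1/(12\kappa)$, we obtain $\eta(\Delta_r-\epsilon/2)\le\zeta d_r-d_{r+1}$.

Multiply by $\zeta^{-(r+1)}$ and sum over $r<R$. The right side telescopes to at most $D^2$, and the multipliers add up to at least $\zeta^{-R}$. By convexity,
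$$\mathbb Ef(\hat w)-f(w_*)\le\epsilon/2+6LD^2\zeta^R\le\epsilon .$$
This proves Theorem 5.1. ∎

## C Proof of convergence for smooth and non-convex objective functions

Let $\gamma=\epsilon/(2L)$ and $\nu=\sigma/\epsilon+\sigma^2/(N\epsilon^2)$. Use a warm-up of length $\max\{1,128\sigma^2/(N\epsilon^2)\}$, and for a large constant $C_0$ take
$$s_j=C_0\big(\ell\,2^j+\nu\,2^{j/2}\big),\qquad 0\le j<\ell.$$
There are at most $R/2^j$ calls of level $j$, so all lengths add up to $\mathcal O(R(\ell^2+\nu))$. The statements about $T$ follow from Lemmas 4.1(c) and 3.1(c).

**Bounding the gradient error.** Unroll the recursion for $G_r$ along the binary expansion of $r$. This expresses $G_r$ as $G_0$ plus at most one call of each level. The true gradient differences of these calls telescope to $\nabla f(w_r)-\nabla f(w_0)$. The two points of a level-$j$ call are at distance at most $2^j\gamma$. By Lemma 4.1,
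$$\mathbb E\|G_r-\nabla f(w_r)\|\le\frac\epsilon8+C\sum_{j<\ell}\Big(\frac{2^j\epsilon+\sigma}{s_j}+\frac\sigma{\sqrt{Ns_j}}\Big)\le\frac\epsilon8+\frac{C\epsilon}{\sqrt{C_0}}\sum_{j<\ell}\Big(\frac1\ell+2^{-j/2}+2^{-j/4}\Big)\le\frac\epsilon4 .$$

**Deriving the convergence rate.** For any vectors $g$ and $G$, we have $\langle g,G/\|G\|\rangle\ge\|g\|-2\|G-g\|$. Smoothness therefore gives
$$f(w_{r+1})\le f(w_r)-\gamma\|\nabla f(w_r)\|+2\gamma\|G_r-\nabla f(w_r)\|+L\gamma^2/2 .$$
Summing over $r<R$,
$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(w_r)\|\le\frac\Delta{\gamma R}+\frac\epsilon2+\frac{L\gamma}2\le\epsilon.\tag{4}$$
This proves Theorem 6.1. ∎

## D Proofs of Proposition 6.1 and Theorem 7.1

### D.1 Preliminary lemma

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. With $\Phi=2+\arctan$, define, in the manner of [18],
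$$\Gamma(a,b)=\Psi(-a)\Phi(-b)-\Psi(a)\Phi(b).$$
The following properties are immediate.

- $\Gamma$ and its first and second derivatives are bounded.
- $\Gamma$ and $\nabla\Gamma$ vanish when $|a|\le1/2$.
- $\partial_a\Gamma\le0$ and $-1\le\partial_b\Gamma\le0$ everywhere.
- $\partial_b\Gamma\le-1/2$ when $|a|\ge1\ge|b|$.

Let $u_1,\dots,u_k$ be orthonormal. Let $\lambda_1,\dots,\lambda_k\ge1$ satisfy $\lambda_{j-1}\ge\lambda_j/2$, and let $\lambda$ be their maximum. Put $z_0=1$, $z_j=\langle u_j,x\rangle/\lambda_j$, and define the *links* $F_j(x)=\lambda_j\Gamma(z_{j-1},z_j)$. For coefficients $\omega_j\in[0,\lambda_j]$ and $B=C_1k\lambda$, where $C_1$ is a large constant, let
$$h_\omega(x)=\chi(\|x\|/B)\sum_{j=1}^k\omega_jF_j(x)+\tfrac12(\|x\|-B)_+^2 .$$
Write $h$ for the function with all $\omega_j=1$.

**Lemma D.1.** Each $h_\omega$ is $C$-smooth, and $h(0)-\inf h\le C\sum_j\lambda_j$. If $\|x\|\ge2B$ or $|z_k|<1$, then $\|\nabla h(x)\|\ge1/4$.

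*Proof.* We have $|F_j|\le C\lambda_j$, $\|\nabla F_j\|\le C$ and $\|\nabla^2F_j\|\le C/\lambda_j$. Each $u_j$ occurs in at most two links. So $\sum_j\omega_jF_j$ has Hessian norm at most $C$, gradient norm at most $Ck\lambda$, and absolute value at most $Ck\lambda^2$. The first and second derivatives of the cutoff are $\mathcal O(1/B)$ and $\mathcal O(1/B^2)$, and the last term of $h_\omega$ is 1-smooth. This proves smoothness. The bound on the gap follows from $|F_j|\le C\lambda_j$.

The first term of $h$ has gradient norm at most $Ck$. If $\|x\|\ge2B$, the second term has gradient norm at least $B\geq C_1k$, which proves the claim in this case.

Otherwise, $\nabla h(x)=\sum_j\nabla F_j(x)+\beta x$ with $\beta=(1-B/\|x\|)_+$. If $\beta>1/(4\lambda)$, then $\|x\|\ge B$ and $\|\beta x\|\ge C_1k/4$, which again suffices. If $\beta\le1/(4\lambda)$, let $j$ be the first index with $|z_j|<1$. Then
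$$\langle u_j,\nabla h(x)\rangle\le\partial_b\Gamma(z_{j-1},z_j)+\beta\lambda_j\le-1/4 .\qquad∎$$

**Scaling.** Replace each function $g$ by $x\mapsto(L\alpha^2/C)\,g(x/\alpha)$, where $\alpha^2=\Delta/(L\sum_j\lambda_j)$. The functions become $L$-smooth, the initial gap becomes at most $\Delta$, and the gradient bound $1/4$ becomes
$$c\sqrt{L\Delta\Big/\textstyle\sum_j\lambda_j}.\tag{5}$$
We work with the unscaled functions below.

### D.2 Proof of Proposition 6.1

**Dividing the rounds.** Let $H_N=\sum_{n\le N}1/n$. For $t\ge1$, order the devices by increasing $\pi(t,i)$. Their ages add up to $N$, so for some $n$ the $n$-th device has age at least $N/(nH_N)$. Let $t'$ be its value of $\pi(t,i)$. The first $n$ devices are inactive strictly between $t'$ and $t$, and $N/n\le H_N(\theta_t-\theta_{t'})$.

Apply this step repeatedly, starting from $T+1$. We obtain $0=t_0<t_1<\dots<t_k=T+1$ and nonempty sets $I_j$ of devices that are inactive strictly between $t_{j-1}$ and $t_j$, with
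$$\sum_jN/|I_j|\le H_N\theta_{T+1}\le2H_N\theta_T .$$

**The instance.** Put $\lambda_j=\sum_{l\ge j}2^{j-l}N/|I_l|$. Then $\lambda_j\ge N/|I_j|$, $\lambda_{j-1}\ge\lambda_j/2$ and $\sum_j\lambda_j\le4H_N\theta_T$. Let $f_i=h_\omega$, where $\omega_j=N/|I_j|$ if $i\in I_j$ and $\omega_j=0$ otherwise. The average of the $f_i$ is $h$. Draw the orthonormal system $u_1,\dots,u_k$ uniformly at random.

**The last direction stays hidden.** Consider a modified run in which the responses of round $t$ omit all links $j$ with $t_j>t$. Treat the output as a query in round $T+1$.

In this run, the queries of rounds $t\le t_j$ depend only on $u_1,\dots,u_{j-1}$ and the algorithm's coins. Given these, $u_j$ is uniform on the unit sphere of a subspace of dimension more than $d-k$. So each such query $x$ with $\|x\|\le3B$ has $|\langle u_j,x\rangle|>1/2$ with probability at most $36B^2/(d-k)$. Take $d\ge k+72B^2k(NT+1)$. With probability at least $1/2$, none of these events occurs.

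In that case the modified run coincides with the true run. Indeed, suppose that a device in $I_j$ is active in a round $t<t_j$. Then $t\le t_{j-1}$, so its query satisfies $\|x\|>3B$ or $|z_{j-1}|\le1/2$. Either way, link $j$ contributes nothing to its gradient.

The output likewise satisfies $\|x\|>3B$ or $|z_k|\le1/2$, so Lemma D.1 applies. Hence some fixed choice of $u_1,\dots,u_k$ has $\mathbb E\|\nabla h(\hat w)\|\ge1/8$. The proposition follows from (5). ∎

### D.3 Proof of Theorem 7.1(a)

**The instance.** Take all $\lambda_j=1$ and $k=\lfloor c'L\Delta/\epsilon^2\rfloor\ge3$, with $c'$ small enough that (5) exceeds $\epsilon$. Let
$$H=1+\Big\lfloor\frac{\tau N}{m+1}\Big\rfloor,\qquad\Lambda=12NHB .$$
Work in $\mathbb R^k\times\mathbb R^N$. Write $x=(x_1,\dots,x_k,x'')$, and let $u_j$ be the $j$-th coordinate vector. With $e_i$ the standard basis of $\mathbb R^N$, set
$$f_i(x)=h(x)+\langle b_i,x\rangle,\qquad b_i=\big(0,\ \Lambda(e_i-\mathbf 1/N)\big).$$
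The $b_i$ add up to zero, so $f=h$.

All devices are active in round 1, which we call window 1. The next rounds form windows $j=2,\dots,k-1$ of $H$ rounds each. All devices are active in the last round of each window, and in all rounds after window $k-1$.

**The invariant.** We claim that after window $j$, every vector in the server's subspace has $x_{j+1}=\dots=x_k=0$. This holds for $j=1$, because the first queries are at the origin.

Within window $j\ge2$ we maintain a stronger property. Before its $r$-th round, there is a vector $\phi\in\mathbb R^N$ with $\langle\phi,\mathbf 1\rangle=0$ and $\|\phi\|_1\le2N(r-1)$ such that
$$\Lambda x_j=\langle\phi,x''\rangle\quad\text{and}\quad x_{j+1}=\dots=x_k=0\qquad\text{for all }x\text{ in the server's subspace }V.\tag{6}$$
In words, the new coordinate is available only together with a large offset. For $r=1$, take $\phi=0$.

**The form of a response.** Let $x\in V$ be the query assigned to device $i$. If $\|x\|\le3B$, then (6) gives $|x_j|\le2NH\cdot3B/\Lambda=1/2$, so all links beyond $j$ have zero gradient. If $\|x\|>3B$, the cutoff removes all links. The radial factors in $h$ contribute only multiples of $x$. In both cases,
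$$\nabla f_i(x)=b_i+g_i+\beta_ix,\qquad g_i\in\operatorname{span}(u_1,\dots,u_j),\qquad q_i:=\langle u_j,g_i\rangle\in[-1,1].$$
For $r=H$, this proves the claim for window $j$.

**Choosing the inactive devices.** Let $r<H$. Consider the vectors $\psi\in\mathbb R^N$ that have the same inner products as $\phi-q$ with $\mathbf 1$ and with every $x''$, $x\in V$. These are at most $m+1$ independent linear constraints. A basic optimal solution of the linear program that minimizes $\|\psi\|_1$ under them has at most $m+1$ nonzero entries, and satisfies $\|\psi\|_1\le\|\phi-q\|_1$.

Make exactly the devices in the support of this $\psi$ inactive, and set $\phi'=q+\psi$. Then $\langle\phi',\mathbf 1\rangle=0$ and $\|\phi'\|_1\le\|\phi\|_1+2N$, and (6) holds on $V$ with $\phi'$ in place of $\phi$.

An active device has $\phi_i'=q_i$, so
$$\langle\phi',(b_i+g_i)''\rangle=\Lambda\phi_i'=\Lambda q_i=\Lambda\,(b_i+g_i)_j .$$
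Thus every response satisfies (6) with $\phi'$. By linearity, so does the server's next subspace.

**Conclusion.** In every round, at most $m+1$ devices are inactive, and each has $\tau(t,i)\le H-1$. So $\frac1N\sum_i\tau(t,i)\le\tau$ for all $t$. Since the server is deterministic, the construction defines one fixed pattern.

Any output within $1+(k-2)H$ rounds has $x_k=0$. By Lemma D.1 and (5), its gradient norm exceeds $\epsilon$. Finally, $H\ge\max\{1,\tau N/(2m)\}$, which gives the stated bound. ∎

### D.4 Proof of Theorem 7.1(b)

Divide the devices into $m$ groups of size at most $g=\lceil N/m\rceil$, and give each group one register. Replace $\mathrm{Diff}(x,y,s)$ by the following procedure.

Query each device once at $y$ and then once at $x$. Subtract its first response from its group's register and add the second. Stop after the first round in which the groups that are not yet complete contain at most $N/s$ devices. Return the sum of the registers of the complete groups, divided by $N$.

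The error is at most $L\|x-y\|/s$, so Appendix C applies without expectations. By (4), the iterate with the smallest $\|G_r\|$ has gradient norm at most $3\epsilon/2$. Running the method with $2\epsilon/3$ in place of $\epsilon$ gives the required accuracy. The lengths of the calls add up to $S=\mathcal O(R\ell^2)$.

It remains to count rounds. Suppose that a call of length $s$ has lasted $n\ge2$ rounds, and let $\Sigma$ be the sum of $\frac1N\sum_i\tau(t,i)$ over these rounds. After $n-1$ rounds, more than $N/(sg)$ groups were incomplete. Each contains a device that had responded at most once. The inactive rounds of such a device form at most two runs of total length at least $n-2$, so its values of $\tau(t,i)$ add up to at least $(n-2)^2/4$. Hence
$$n\le2+\sqrt{4sg\Sigma}.$$

If the method is still running in round $T$, sum this bound over its calls and apply the Cauchy–Schwarz inequality:
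$$T\le\mathcal O(R)+\sqrt{4gS\,\bar\tau_TT}\le\mathcal O(R)+T/2+2gS\bar\tau_T .$$
Therefore $T=\mathcal O\big(R(1+\ell^2\bar\tau_TN/m)\big)$, as claimed. ∎
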